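\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Pro}{Proposition}
\newtheorem{Th}{Theorem}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\wh}{\widehat}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eff}{_{\mathrm{eff}}}
\newcommand{\Pk}{\mathbb{P}_k}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Semiparametric Efficiency of Residual Correlation under Gaussian Additive Noise Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Tang, Ma and Li showed that the cross-fitted Pearson correlation of regression residuals is semiparametrically efficient under the Gaussian additive noise model, provided that the regressions converge at rate $o_p(n^{-1/4})$. We give a short, self-contained proof. One completion of a square, applied first to the likelihood and then to the sample, gives both the efficient influence function and the asymptotic expansion. The proof needs no calculation of nuisance tangent spaces, no expansion of the variance estimators and no delta method. It also determines the order of the remainder. Under the rate condition above this order is $o_p(1)$, and we show by example that the order $O_p(n^{-1/2})$ printed in the original theorem can fail.
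\end{abstract}

\section{Introduction}

Given independent copies of two real responses $X,Y$ and a covariate vector $\Z$, one often has to decide whether
\begin{equation}\label{eq:h0}
H_0:\quad X\indep Y\mid \Z
\end{equation}
holds. In the Gaussian additive noise model (GANM), each response is an unknown function of $\Z$ plus an error, and the pair of errors is bivariate normal and independent of $\Z$. Hypothesis \eqref{eq:h0} then says that the error correlation $\rho$ vanishes, and the natural statistic is the correlation $\wh\rho$ of the fitted residuals.

Statistics of this kind have been studied at several levels of generality. \citet{bergsma} considered partial correlation with nonparametrically fitted regressions, and \citet{shah} based the generalised covariance measure on products of residuals. \citet{niu} proved that the latter test is optimal against partially linear alternatives. \citet{xiang} showed that plug-in estimators of the expected conditional covariance and of its scaled version, which equals $\rho$ under GANM, are asymptotically linear and efficient in the unrestricted model. Cross-fitting is treated in general by \citet{dml}; see \citet{thams} for a recent use with residual correlations.

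Our subject is the main result of \citet{tang}: under GANM, the cross-fitted $\wh\rho$ is asymptotically linear with the efficient influence function, and its asymptotic variance is $(1-\rho^2)^2$ (their Proposition 3 and Theorems 1 and 2). To find the influence function, they compute five nuisance tangent spaces, orthogonalize them, and project the score onto the orthogonal complement. To obtain the expansion, they linearize three residual moments and apply Taylor's theorem in three variables. A shorter route can be assembled from the theory for the unrestricted model. It still finds an influence function and an expansion for each of the three moments and combines them by the delta method, and it must then show that restricting to GANM does not lower the bound.

In this paper both parts of the result come from the identity
\begin{equation}\label{eq:square}
rab-\frac{\rho}{2}(a^2+b^2)=ab(r-\rho)-\frac{\rho}{2}(a-b)^2,
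\end{equation}
in which $r$ is a correlation and $a,b$ are scale factors close to one. In suitable coordinates the left side is, up to a factor, a single coefficient of the log likelihood, and differentiating this coefficient handles all nuisance parameters at once. The left side is also the sample mean of the influence function evaluated at the residuals, which gives an exact equation for the estimation error. In both uses the additive effect of the scales is a square. The triangle inequality therefore suffices for the variance estimators, and only one cross term needs a probabilistic bound.

The remaining ingredients are known. The coordinates go back to \citet{devlin}, who wrote the influence function of Pearson's correlation as a multiple of a product of two independent normal variables. Our least favorable submodel lies, after standardization, in the normal family with equal variances, which plays the same role for the normal copula in \citet{klaassen}. The cross term is bounded by the usual conditioning argument \citep{dml,shah}.

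One part of the original statement has to be corrected. Theorem 1 of \citet{tang} displays a remainder $O_p(n^{-1/2})$, which is false under its hypotheses (Proposition \ref{prop:sharp}). Under the same hypotheses we prove the expansion with remainder $o_p(1)$. This is what efficiency requires, and it is the best that these hypotheses allow. Our bound gives $O_p(n^{-1/2})$ when the regressions converge at the parametric rate.

Section \ref{sec:model} defines the model and the estimator, and Section \ref{sec:theory} states the results. All proofs are in the Supplementary Materials at the end. The estimator is unchanged, so we refer to \citet{tang} for numerical studies.

\section{Model and Test Construction}\label{sec:model}

\subsection{Gaussian Additive Noise Model}

We observe $n$ independent copies of $(X,Y,\Z)$, where
\begin{equation}\label{eq:model}
X=m_x(\Z)+\sigma_x e_x,\qquad Y=m_y(\Z)+\sigma_y e_y .
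\end{equation}
The pair $e=(e_x,e_y)$ is independent of $\Z$ and bivariate normal, with zero means, unit variances and correlation $\rho\in(-1,1)$. The scales $\sigma_x,\sigma_y>0$, the functions $m_x,m_y$ and the density $f_{\Z}$ of $\Z$ are nuisance parameters. In this model \eqref{eq:h0} is equivalent to $\rho=0$.

\subsection{Cross-Fitted Residual Correlation Estimator}

Split the observations into folds $I_1$ and $I_2$ of size $n/2$, and write $\Pk$ for the average over $I_k$. Let $\wh m_{xk}$ and $\wh m_{yk}$ be regression estimators fitted on the fold \emph{other than} $I_k$. On $I_k$, form the residuals $\wh\epsilon_x=X-\wh m_{xk}(\Z)$ and $\wh\epsilon_y=Y-\wh m_{yk}(\Z)$, and put
\[
\wh\rho_k=\frac{\Pk(\wh\epsilon_x\wh\epsilon_y)}{(\Pk\wh\epsilon_x^{\,2})^{1/2}(\Pk\wh\epsilon_y^{\,2})^{1/2}},
\qquad
\wh\rho=\frac{\wh\rho_1+\wh\rho_2}{2}.
\]
The denominators are positive almost surely. With $\|\cdot\|_2$ the $L_2(P_{\Z})$ norm, the accuracy of the regressions is measured by
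\[
\Delta_n=\max_{k=1,2}\left(\|\wh m_{xk}-m_x\|_2+\|\wh m_{yk}-m_y\|_2\right).
\]

\section{Semiparametric Efficiency Theory}\label{sec:theory}

\subsection{Likelihood and Independent Coordinates}

The log density of one observation is
\begin{equation}\label{eq:lik}
\log f=\frac{\rho e_xe_y-(e_x^2+e_y^2)/2}{1-\rho^2}
+\log\frac{f_{\Z}(\Z)}{2\pi\sigma_x\sigma_y(1-\rho^2)^{1/2}} .
\end{equation}
Fix the true parameters. Write $\rho=\sin2\theta$ with $|\theta|<\pi/4$, and define $U,V$ by
\[
e_x=U\cos\theta+V\sin\theta,\qquad e_y=U\sin\theta+V\cos\theta .
\]
This linear map is invertible and sends a standard normal pair to a pair with the law of $e$. Hence $U$ and $V$ are independent $N(0,1)$ variables, and $(U,V)$ is independent of $\Z$. Multiplying out, we see that
\begin{equation}\label{eq:coef}
\text{the coefficients of $UV$ in $e_x^2$, $e_y^2$, $e_xe_y$ are $\rho$, $\rho$, $1$, respectively,}
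\end{equation}
and that $e_xe_y=UV+\rho(U^2+V^2)/2$ and $e_x^2+e_y^2=U^2+V^2+2\rho UV$. The quadratic form $q(u,v)=uv-\rho(u^2+v^2)/2$ thus has the product representation of \citet{devlin},
\begin{equation}\label{eq:product}
q(e)=(1-\rho^2)UV .
\end{equation}

\subsection{Efficient Score and Influence Function}

We use the usual definitions. A \emph{submodel} is a path $f_t$ in model \eqref{eq:model} with $f_0=f$ that is differentiable in quadratic mean at $t=0$, and whose parameters $\rho_t,\sigma_{xt},\sigma_{yt},m_{xt}(\z),m_{yt}(\z),f_{\Z t}(\z)$ are differentiable there. A dot denotes the derivative at $t=0$. As in \citet{tang}, the score is $S=\partial_t\log f_t|_{t=0}$; it has mean zero and finite variance.

The \emph{efficient influence function} is the unique $\phi\eff$ in the closed linear span of the scores such that $E(\phi\eff S)=\dot\rho$ for every submodel. Its variance is the \emph{efficiency bound}. Let $\Lambda$ be the closed linear span of the scores of submodels that keep $\rho$ fixed. The \emph{efficient score} $S\eff$ is the component orthogonal to $\Lambda$ of the score $S_\rho$ for $\rho$.

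\begin{Pro}\label{prop:eif}
Under model \eqref{eq:model},
\[
\phi\eff=e_xe_y-\frac{\rho}{2}(e_x^2+e_y^2),\qquad
E(\phi\eff^2)=(1-\rho^2)^2,\qquad
S\eff=\frac{\phi\eff}{(1-\rho^2)^2}.
\]
\end{Pro}

\subsection{Asymptotic Expansion and Efficiency}

Define the remainder $R_n$ by
\[
n^{1/2}(\wh\rho-\rho)=n^{-1/2}\sum_{i=1}^n\phi\eff(X_i,Y_i,\Z_i)+R_n .
\]
The estimator is \emph{semiparametrically efficient} if $R_n=o_p(1)$. Equivalently, it is regular with limit law $N\{0,E(\phi\eff^2)\}$, and no regular estimator has a smaller asymptotic variance \citep[Lemma 25.23 and Theorem 25.20]{vdv}. These general facts explain the definition and are not used in the proofs.

\begin{Th}\label{thm:main}
Assume model \eqref{eq:model}.
\begin{enumerate}
\item[(a)] If $\Delta_n=O_p(\delta_n)$ for constants $\delta_n\to0$ with $\delta_n\ge n^{-1/2}$, then $R_n=O_p(n^{1/2}\delta_n^2)$.
\item[(b)] If $\Delta_n=o_p(n^{-1/4})$, then $R_n=o_p(1)$, so that $\wh\rho$ is semiparametrically efficient.
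\end{enumerate}
\end{Th}

The hypothesis of (b) is that of \citet{tang}. Taking $\delta_n=n^{-1/2}$ in (a) gives $R_n=O_p(n^{-1/2})$. The next proposition shows that the bound in (a) is attained at every slower rate.

\begin{Pro}\label{prop:sharp}
In model \eqref{eq:model}, let $m_x,m_y$ be constant and $\sigma_x=\sigma_y=1$. Let $\delta_n\to0$ and $n^{1/2}\delta_n\to\infty$. Take $\wh m_{xk}$ and $\wh m_{yk}$ to be the means of $X$ and $Y$ over the training fold, each reduced by $\delta_n$. Then $\Delta_n=O_p(\delta_n)$ and
\[
R_n/(n^{1/2}\delta_n^2)\xrightarrow{P}1-\rho .
\]
\end{Pro}

\begin{Rem}[Order of the remainder]
With $\delta_n=n^{-1/3}$, the hypothesis of Theorem \ref{thm:main}(b) holds, but $R_n$ has exact order $n^{-1/6}$ and is not $O_p(n^{-1/2})$. More generally, given any positive $c_n\to0$, the choice $\delta_n=n^{-1/4}\max(c_n,n^{-1/2})^{1/4}$ satisfies that hypothesis and gives $R_n/c_n\to\infty$ in probability. So $o_p(1)$ cannot be replaced by any rate. In the proof of \citet{tang}, the $o_p(n^{-1/2})$ errors of the three moment expansions are multiplied by a factor of order $n^{1/2}$ and then absorbed into a term $O_p(n^{-1/2})$. Their argument gives $o_p(1)$ at that step, and their conclusions on efficiency and normality are unaffected.
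\end{Rem}

\subsection{Asymptotic Distribution and Inference}

\begin{Th}\label{thm:clt}
Under model \eqref{eq:model}, if $\Delta_n=o_p(n^{-1/4})$, then
\[
n^{1/2}(\wh\rho-\rho)\xrightarrow{d}N\{0,(1-\rho^2)^2\}.
\]
\end{Th}

Let $z_{1-\alpha/2}$ be the standard normal quantile of order $1-\alpha/2$. By Theorem \ref{thm:clt}, rejecting \eqref{eq:h0} when $n^{1/2}|\wh\rho|>z_{1-\alpha/2}$ has asymptotic level $\alpha$, and the interval $\wh\rho\pm n^{-1/2}z_{1-\alpha/2}(1-\wh\rho^{\,2})$ has asymptotic coverage $1-\alpha$. These are the procedures of \citet{tang}.

\clearpage
\setcounter{section}{0}\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}

\section*{Supplementary Materials}

\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:eif}]
Take any submodel and put $a_t=\sigma_x/\sigma_{xt}$ and $b_t=\sigma_y/\sigma_{yt}$. Its standardized errors are $a_te_x$ and $b_te_y$, each shifted by a function of $\Z$. For fixed $\Z$, \eqref{eq:lik} therefore shows that $\log f_t$ is a quadratic polynomial in $(U,V)$. By \eqref{eq:coef} and \eqref{eq:square}, its coefficient of $UV$ is
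\[
\frac{\rho_ta_tb_t-\rho(a_t^2+b_t^2)/2}{1-\rho_t^2}
=\frac{a_tb_t(\rho_t-\rho)-\rho(a_t-b_t)^2/2}{1-\rho_t^2}.
\]
Since $a_0=b_0=1$, the coefficient of $UV$ in the score $S$ is $\dot\rho/(1-\rho^2)$. The other monomials $1,U,V,U^2,V^2$ are orthogonal to $UV$, and $E(U^2V^2)=1$. Conditioning on $\Z$ and using \eqref{eq:product}, we get
\begin{equation}\label{eq:gradient}
E\{q(e)S\}=\dot\rho .
\end{equation}

Now take $f_t=(1-t^2)^{1/2}\exp(tUV)f$ for $|t|<1$. Under $f_t$ the errors are still centered normal and independent of $\Z$, so this exponential family is a submodel. Its score is $UV$. Thus $q(e)=(1-\rho^2)UV$ is a multiple of a score and satisfies \eqref{eq:gradient}. It is therefore $\phi\eff$, and its variance is $(1-\rho^2)^2$.

The last submodel moves only $(\rho,\sigma_x,\sigma_y)$, and has $\dot\rho=1-\rho^2$ by \eqref{eq:gradient}. The chain rule gives $UV-(1-\rho^2)S_\rho\in\Lambda$, while \eqref{eq:gradient} gives $UV\perp\Lambda$. Hence $S\eff=UV/(1-\rho^2)=\phi\eff/(1-\rho^2)^2$.
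\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use Markov's inequality in conditional form: if $E(T_n^2\mid\mathcal F_n)=O_p(c_n^2)$, then $T_n=O_p(c_n)$, because $P(|T_n|>Mc_n)\le E\min\{1,E(T_n^2\mid\mathcal F_n)/(Mc_n)^2\}$.

Fix $k$. On $I_k$ the scaled residuals are $(\wh\epsilon_x/\sigma_x,\wh\epsilon_y/\sigma_y)=e+d$, where
\[
d=\left(\frac{m_x(\Z)-\wh m_{xk}(\Z)}{\sigma_x},\ \frac{m_y(\Z)-\wh m_{yk}(\Z)}{\sigma_y}\right).
\]
Let $a$ and $b$ be the root mean squares over $I_k$ of the two coordinates of $e+d$. Then $\Pk q(e+d)$ is the left side of \eqref{eq:square} with $r=\wh\rho_k$. As $q$ is a quadratic form with $q(e)=\phi\eff$, we obtain the exact equation
\begin{equation}\label{eq:exact}
ab(\wh\rho_k-\rho)=\Pk\phi\eff+\Pk q(d)+\frac{\rho}{2}(a-b)^2+\Pk(d\cdot w),
\end{equation}
where $w=(e_y-\rho e_x,\ e_x-\rho e_y)$.

Put $D=(\Pk|d|^2)^{1/2}$. Given $\wh m_{xk}$ and $\wh m_{yk}$, the mean of $D^2$ is at most a constant times $\Delta_n^2$, so $D=O_p(\delta_n)$. Since $n^{-1/2}\le\delta_n$, each of the last three terms of \eqref{eq:exact} is $O_p(\delta_n^2)$:
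\begin{enumerate}
\item[(i)] We have $|q(d)|\le|d|^2$, so $|\Pk q(d)|\le D^2$.
\item[(ii)] By the triangle inequality, $a$ is within $D$ of $(\Pk e_x^2)^{1/2}=1+O_p(n^{-1/2})$. Thus $a=1+O_p(\delta_n)$, and likewise $b=1+O_p(\delta_n)$.
\item[(iii)] Given $(d_i)_{i\in I_k}$, the vectors $w_i$, $i\in I_k$, are independent and centered, with $E|w_i|^2=2(1-\rho^2)\le2$. Hence $\Pk(d\cdot w)$ has conditional second moment at most $4D^2/n$, and is $O_p(n^{-1/2}\delta_n)$.
\end{enumerate}
Divide \eqref{eq:exact} by $ab=1+O_p(\delta_n)$ and use $\Pk\phi\eff=O_p(n^{-1/2})$ to get
\[
\wh\rho_k-\rho=\Pk\phi\eff+O_p(\delta_n^2).
\]
Averaging over $k=1,2$ proves (a).

If $n^{1/4}\Delta_n\to0$ in probability, there are constants $c_n\to0$ with $c_n\ge n^{-1/4}$ and $P(n^{1/4}\Delta_n>c_n)\to0$. Part (a) with $\delta_n=c_nn^{-1/4}$ gives $R_n=O_p(c_n^2)=o_p(1)$, which is (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
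Here $d$ is constant over each fold and equals $(\delta_n,\delta_n)+O_p(n^{-1/2})$. So $\Delta_n=O_p(\delta_n)$ and $\Pk q(d)=(1-\rho)\delta_n^2+O_p(n^{-1/2}\delta_n)$. Both $a^2$ and $b^2$ equal $1+\delta_n^2+O_p(n^{-1/2})$, so $(a-b)^2=O_p(n^{-1})$. Inserting these estimates and (iii) in \eqref{eq:exact}, and dividing by $ab=1+O_p(\delta_n)$, gives
\[
\wh\rho_k-\rho=\Pk\phi\eff+(1-\rho)\delta_n^2+O_p(n^{-1/2}\delta_n+\delta_n^3).
\]
The last term is $o_p(\delta_n^2)$, and the claim follows by averaging over $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
The variables $\phi\eff(X_i,Y_i,\Z_i)=(1-\rho^2)U_iV_i$ are independent and identically distributed, with mean zero and variance $(1-\rho^2)^2$. The result follows from Theorem \ref{thm:main}(b), the central limit theorem and Slutsky's lemma.
\end{proof}

\end{document}
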